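# Landing Beyond the Data: Score-Based Riemannian Optimization through Unique Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser trained on samples from a manifold approximates the projection onto it, and can therefore be used for Riemannian optimization. In high intrinsic dimension, however, minimizers often lie in regions of exponentially small probability, where the $L^2$ training error gives no direct control. We determine exactly how much regularity overcomes this obstacle. Fix an accuracy and a Denjoy–Carleman smoothness class of bounded manifolds. If the class is *quasi-analytic*, then one data point and a black-box, $L^2$-accurate score at an inverse-polynomial noise level give a nearly feasible, nearly stationary point in polynomial time, *whatever the intrinsic dimension*. If it is not, then exponentially accurate scores and exponentially many samples do not suffice. For analytic manifolds of bounded intrinsic diameter in $\mathbb R^d$, we also show that the sample complexity at accuracy $\delta$ is $\exp(\Theta(\log^2 d\,\log(1/\delta)))$. The polynomial-time guarantee applies to the orthogonal group and to trajectory manifolds of uniformly controllable analytic systems.

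## 1 Introduction

Many design and control tasks take the form
$$\min_{x\in\mathcal M}f(x),\tag{1}$$
where the submanifold $\mathcal M\subseteq\mathbb R^d$ is known only through a distribution $\mu$ supported on it. Kharitenko et al. (2025) proposed to solve (1) with the score of $p_\sigma=\mathcal N(0,\sigma^2I)*\mu$. They proved that the denoiser
$$\pi_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x)$$
converges, with its Jacobian, to the closest-point projection $\pi$. From this they derived the *denoising landing flow* (DLF) and a denoising version of Riemannian gradient descent.

Their guarantees require the learned denoiser and its Jacobian to be uniformly accurate near all of $\mathcal M$. Training only controls an average under $p_\sigma$, and in high dimension the difference is large. On the unit sphere, the points that achieve half the optimal value of a linear objective have probability $e^{-\Omega(d)}$. A score with a tiny $L^2$ error can be wrong at all of them. Manifold estimation meets the same obstacle: its rates $N^{-\beta/k}$, for $N$ samples and smoothness $\beta$, are informative only when $N$ is exponential in the intrinsic dimension $k$.

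Yet the experiments of Kharitenko et al. use manifolds of dimension up to $200$ and at most $50{,}000$ samples, and reach points far better than any sample. This raises a question about the whole approach: *for which manifolds can a trained score support optimization far outside the data, at a cost polynomial in the dimension?*

We show that the answer is given by the Denjoy–Carleman condition for unique continuation. Our method uses the score only in a tiny neighborhood of one data point, where it can be trusted. It then carries the projection along the optimization path by extrapolation. The main task is to lose only polynomial factors in $d$ while doing so.

### 1.1 Our contributions

- **Polynomial time in every intrinsic dimension.** In any quasi-analytic class, we evaluate $\pi$ at any fixed distance along $\mathcal M$ from a data point, to any fixed accuracy, in polynomial time (Section 3). The score may be any measurable function with polynomially bounded $L^2$ error.
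- **An exact converse.** In every other Denjoy–Carleman class, optimization is impossible even with exponentially accurate scores and exponentially many samples (Section 4).
- **A guarantee for the original landing flow.** If the manifold and the network are both analytic, DLF works under the same $L^2$ assumption, with no modification (Section 5).
- **The sample complexity.** For analytic manifolds we prove upper and lower bounds of the form $\exp(\Theta(\log^2d\,\log(1/\delta)))$ (Section 6). The upper bound uses denoising score matching.

Section 7 verifies our hypotheses for the orthogonal group and for data-driven control.

### 1.2 Related Work

**Optimization with denoisers.** Kharitenko et al. (2025) leave the case of $L^2$ error open. Zhang et al. (2026) remove the Jacobian by using a projected-gradient update, which we also use, and analyze the exact denoiser. Li et al. (2025) show that geometric information survives large score errors measured in $L^\infty$.

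**Manifold learning.** Minimax Hausdorff rates at finite smoothness are due to Genovese et al. (2012) and Aamari and Levrard (2019). Shen et al. (2026) attain $\tilde O(N^{-\beta/k})$ through score matching. Our converse combines the bump construction of this literature with concentration of measure. Risk minimization over nets of manifolds appears in Fefferman et al. (2016).

**Extrapolation.** Carleman (1926) reconstructed quasi-analytic functions from their Taylor coefficients. Demanet and Townsend (2019) and Trefethen (2020) quantify analytic continuation in one variable, and Rainer (2026) proves quasi-analytic Remez inequalities. In high dimension, Vybíral (2014) proves tractability of Taylor approximation. Kalavasis et al. (2024) and Adcock et al. (2026) give out-of-distribution bounds for polynomials and for holomorphic functions, respectively.

Our extrapolation lemma belongs to this classical circle of ideas. The additional difficulty here is that the function is accessible only through a corrupted oracle, in a thin tube around an unknown set. To remove the corruption we adapt the random-line self-correction of Gemmell et al. (1991).

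## 2 Preliminaries

### 2.1 Regular manifolds

Let $\mathcal M\subseteq\mathbb R^d$ be a smooth submanifold without boundary that is closed as a set. We write $|\cdot|$ for the Euclidean norm and $\pi$ for the Euclidean closest-point projection. For $p\in\mathcal M$, the tangent projector is $P_p=\pi'(p)$, and $\operatorname{grad}f(p)=P_p\nabla f(p)$.

A single parameter $\Lambda\ge d\ge2$ bounds all quantities that may grow with the dimension. One should think of $\Lambda=\operatorname{poly}(d)$. Regularity may be measured in any norm $\|\cdot\|$ with
$$\Lambda^{-1}|x|\le\|x\|\le|x|,$$
such as the maximum norm or the matrix operator norm. Distances and closed balls $B(x,r)$ refer to $\|\cdot\|$ unless stated otherwise.

A *weight sequence* is a positive log-convex sequence $m=(m_j)$ with $m_0=m_1=1$ and $\sup_{j\ge1}(m_{j+1}/m_j)^{1/j}<\infty$. Fix $A\ge2$, and put $\tau=1/A$ and $\mathcal T=\bigcup_{p\in\mathcal M}B(p,\tau)$. A map $F$ that is smooth near $\mathcal T$ is *$(m,A)$-regular* if
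$$\|F^{(j)}(x)[w,\dots,w]\|\le j!\,m_jA^j\|w\|^j\qquad(x\in\mathcal T,\ j\ge1).\tag{2}$$
We call $\mathcal M$ $(m,A)$-regular if $\pi$ is single-valued near $\mathcal T$ and is $(m,A)$-regular. When $m_j\equiv1$, we say *$A$-analytic*.

The sequence $m$ is *quasi-analytic* if
$$\sum_{j\ge1}\frac{m_{j-1}}{j\,m_j}=\infty.\tag{3}$$
This holds for $m_j\equiv1$. It fails for the Gevrey sequences $m_j=(j!)^a$ with $a>0$.

The Denjoy–Carleman theorem (Hörmander, 1990, §1.3) concerns functions on an interval that satisfy $|\phi^{(j)}|\le CR^jj!\,m_j$ for some $C,R$. Under (3), such a function is zero if it vanishes to infinite order at one point. If (3) fails, there are nonzero such functions with arbitrarily small compact support.

A *chain of length $J$* is a sequence $x_0,\dots,x_J$ of points within $\tau/2$ of $\mathcal M$ with $\|x_i-x_{i-1}\|\le\tau/4$. An objective $f\in C^2$ is *admissible* if $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$ (induced operator norm) on the convex hull of $\mathcal T$. A *$\delta$-solution* is a point within $\delta$ of some $p\in\mathcal M$ with $\|\operatorname{grad}f(p)\|\le\delta$.

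### 2.2 The data and the learned score

Let $\mu=\rho\operatorname{Vol}_{\mathcal M}$ be a probability measure, and let $\mathsf s:\mathbb R^d\to\mathbb R^d$ be measurable. We assume
$$\log\rho\text{ is $\Lambda$-Lipschitz in the geodesic distance},\qquad\|\mathsf s-\nabla\log p_\sigma\|_{L^2(p_\sigma)}\le\Lambda.\tag{4}$$
Geodesic distances and $L^2$ norms are Euclidean. The score error need not be small. For comparison, the score itself has size of order $1/\sigma$.

The learned denoiser is $\mathsf v(x)=x+\sigma^2\mathsf s(x)$. For independent $X\sim\mu$ and $Z\sim\mathcal N(0,I)$, Tweedie's formula gives $\pi_\sigma(y)=\mathbb E[X\mid X+\sigma Z=y]$. Running times count real arithmetic operations, random draws and oracle calls.

## 3 Continuing the projection from one data point

We first show that the projection can be evaluated at the end of any chain of fixed length, however unlikely that region is under $\mu$.

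**Theorem 1 (Main).** *Let $m$ be quasi-analytic, $A\ge2$, $J\ge0$ and $\delta\in(0,1/2]$. There are an exponent $\kappa=\kappa(m,A,J,\delta)$ and a randomized algorithm with the following property.*

*Suppose that $\mathcal M$ is $(m,A)$-regular, (4) holds and $\sigma\le\Lambda^{-\kappa}$. Then there is a set $\mathcal G$ with $\mu(\mathcal G)\ge0.99$ such that, given any chain $x_0,\dots,x_J$ with $x_0\in\mathcal G$, any $x\in B(x_J,\tau/2)$ and any $\beta\in(0,1/2]$, the algorithm returns $\hat\pi(x)$ with*
$$\mathbb P\big(\|\hat\pi(x)-\pi(x)\|\le\delta\big)\ge1-\beta.$$
*It uses $O(\sigma^{-1}\log(1/\beta))$ evaluations of $\mathsf s$ and $O(d)$ operations per evaluation, with constants depending only on $m,A,J,\delta$.*

*If $m_j\equiv1$ and $\Lambda\ge\log(1/\delta)$, one can take $\kappa=C^{J+1}\log(1/\delta)$ with $C=C(A)$.*

The algorithm needs to know neither the intrinsic dimension nor the norm. It has three stages, which are analyzed in Appendix A.

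1. A walk with steps of size $\sigma$ evaluates $\pi$ at most points near $x_0$. Its queries remain typical for $p_\sigma$.
2. Finite differences along random lines evaluate $\pi$ at *every* point of a ball of inverse-polynomial radius.
3. One-dimensional extrapolation enlarges this ball to constant radius and moves it along the chain.

To optimize, put $\gamma=\tau^2/8$, start at $x_0=p_0\sim\mu$, and compare the iterations
$$x_{i+1}=\hat\pi(x_i-\gamma\nabla f(x_i)),\qquad p_{i+1}=\pi(p_i-\gamma\nabla f(p_i)).\tag{5}$$
The previous iterates serve as the chain.

**Corollary 2.** *Let $m$ be quasi-analytic, $\mathcal M$ be $(m,A)$-regular and $f$ be admissible, and assume (4). For $T\ge1$ and $\delta>0$ there is $\kappa=\kappa(m,A,T,\delta)$ such that, if $\sigma\le\Lambda^{-\kappa}$, then with $O(1/\sigma)$ score evaluations and probability at least $0.98$,*
$$\max_{i\le T}\|x_i-p_i\|\le\delta,\qquad\frac1T\sum_{i=1}^T|\operatorname{grad}f(p_i)|^2\le\frac{16\,(f(p_0)-\inf_{\mathcal M}f)}{\gamma T}.$$
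*If the norm is Euclidean and $\mathcal M\subseteq B(0,A)$, this yields a $\delta$-solution with $\kappa=\kappa(m,A,\delta)$. At $\sigma=\Lambda^{-\kappa}$, the running time is polynomial in $\Lambda$.*

**Remark 3.** The method is polynomial for each fixed accuracy. Our exponent grows quickly with the distance travelled, as is usual for analytic continuation, and we make no claim of practical efficiency.

## 4 Quasi-analyticity is necessary

When (3) fails, far stronger information does not help, even for uniformly distributed data and a linear objective.

**Theorem 4.** *Let $m$ be a weight sequence that is not quasi-analytic, and use the Euclidean norm. There are $A$ and $\delta_0>0$ such that, for all large $d$, there exist compact connected $(m,A)$-regular manifolds $\mathcal M_\pm\subseteq B(0,2)$, with uniform distributions $\mu_\pm$, for which:*

1. *$\operatorname{TV}(\mu_+,\mu_-)\le e^{-d/9}$;*
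2. *for every $\sigma\ge e^{-d/100}$, the exact score of $\mu_+$ has $L^2$ error at most $e^{-d/100}$ as a score for $\mu_-$;*
3. *no point is a $\delta_0$-solution for $f(x)=-x_1$ on both manifolds.*

*Consequently, any algorithm with $e^{d/100}$ samples and unlimited access to these scores fails on one of the two instances with probability at least $1/2-o(1)$.*

Together, Corollary 2 and Theorem 4 give a dichotomy. In each Denjoy–Carleman class, either an inverse-polynomial noise level suffices for every $A$ and $\delta$, or the problem has an exponential barrier. Condition (3) decides which.

## 5 The denoising landing flow with an analytic network

For a gain $\eta\ge0$, the flow of Kharitenko et al. is
$$\dot x=-\mathsf v'(x)\nabla f(\mathsf v(x))+\eta(\mathsf v(x)-x).\tag{6}$$
If the network satisfies the same analytic bounds as $\pi$, its error is analytic too. No explicit extrapolation is then needed.

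**Theorem 5.** *Let $\mathcal M$ and $\mathsf v$ be $A$-analytic, let $f$ be admissible, and assume (4). For $T,\delta>0$ there is $\kappa=\kappa(A,\eta,T,\delta)$ such that the following holds when $\sigma\le\Lambda^{-\kappa}$. With probability at least $0.99$ over $x(0)=p(0)\sim\mu$, the solution of (6) and the Riemannian gradient flow $\dot p=-\operatorname{grad}f(p)$ satisfy*
$$\sup_{t\le T}\|x(t)-p(t)\|\le\delta.$$

Accuracy of the Jacobian is not assumed. It is derived in Appendix C.

## 6 The sample complexity of analytic manifolds

We now account for the data needed to learn the score. Let $\mathcal P(A,J,\Lambda)$ consist of the distributions with $\Lambda$-Lipschitz log-density on an $A$-analytic manifold $\mathcal M\subseteq B(0,A)$, any two points of which are joined by a chain in $\mathcal M$ of length $J$. The dimension of $\mathcal M$ is unrestricted.

**Theorem 6.**

*(i) Let $\delta\le1/2$ and $\Lambda\ge\log(1/\delta)$. Given $\exp(C\log^2\Lambda\,\log(1/\delta))$ samples from any $\mu\in\mathcal P(A,J,\Lambda)$, where $C=C(A,J)$, one can find a manifold $\hat{\mathcal M}$ with the following properties, with probability at least $0.9$. Its Hausdorff distance to $\mathcal M$ is at most $\delta$, and for every admissible $f$, every minimizer of $f$ on $\hat{\mathcal M}$ is a $\delta$-solution.*

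*(ii) For the Euclidean norm, there are absolute constants $A,J,c,\delta_0$ such that the following holds for large $d$ and $e^{-d^{1/3}}\le\delta\le\delta_0$. Any estimator that finds a $\delta$-solution for $f(x)=-x_1$ with probability $2/3$ throughout $\mathcal P(A,J,d^3)$ needs at least $\exp(c\log^2d\,\log(1/\delta))$ samples.*

The proof is in Appendix E. The estimator in (i) performs denoising score matching over a finite class, and is not claimed to be computationally efficient. In (ii), a low-degree polynomial determines the solution but is small on typical data. We hide it behind a random polynomial whose degree is larger by a factor of order $\log d$.

**Remark 7.** On the class in (ii), Lemma 16 turns $d^{C\log(1/\sigma)}$ samples into a score with error $d^C$, at any noise level $\sigma\le\tau/2$. So any method that finds $\delta$-solutions with probability $0.9$ from such a score and one sample needs $\sigma\le d^{-c\log(1/\delta)}$. The exponent of order $\log(1/\delta)$ in Theorem 1 is therefore optimal.

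## 7 Applications

The manifolds in applications have large Euclidean diameter. The freedom to choose $\|\cdot\|$ lets us cover them with constants independent of their size.

For data-driven control, consider $x_{t+1}=\boldsymbol f(x_t,u_t)$ with $x_0=0$, an observed state and horizon $N_h$. Let $\mathcal M_{\rm IO}$ be the manifold of trajectories $(u_0,x_1,\dots,u_{N_h-1},x_{N_h})$. We call the system *uniformly controllable* if its linearization along any trajectory can steer any unit state to zero in a bounded number of steps with bounded inputs.

**Proposition 8.**

*(i) In the operator norm, $\mathrm O(n)$ is $A$-analytic for an absolute constant $A$.*

*(ii) Suppose that the system is uniformly controllable, and that $\boldsymbol f$ extends holomorphically, with bounded Jacobian, to the strip $\|\operatorname{Im}(x,u)\|_\infty<1$. Then $\mathcal M_{\rm IO}$ is $A$-analytic in the maximum norm, with $A$ independent of $N_h$. If the inputs are i.i.d. with Lipschitz log-density, then $\log\rho$ is $O(N_h)$-Lipschitz.*

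**The orthogonal group.** Brockett's cost $\frac14\operatorname{tr}(SXQX^\top)$ is admissible for symmetric $S,Q$ of operator norm at most one. For fixed $\delta$, Corollary 2 reaches $|\operatorname{grad}f|^2/n\le\delta$ in time polynomial in $n$.

**Reference tracking.** A sum of stage costs with bounded first and second derivatives is admissible after a scaling independent of $N_h$. For fixed $T$ and $\delta$, Corollary 2 reproduces $T$ steps of model-based optimization to accuracy $\delta$ *at every time instant*. The cost is polynomial in the horizon, and stability of the system is not required.

The Euler-discretized forced pendulum satisfies the hypotheses. The two control benchmarks of Kharitenko et al. do not satisfy them as they stand: the unicycle's linearization is uncontrollable at rest, and the double pendulum has an unbounded Jacobian.

## 8 Conclusion and Future Work

Optimization with a trained score does not require the data manifold to be low-dimensional. Within the Denjoy–Carleman scale, unique continuation is necessary and sufficient for polynomial cost at fixed accuracy. For analytic manifolds, the amount of data needed is quasi-polynomial. It remains open whether the sample bound can be attained with a comparable running time, and whether gradient-based training produces networks with the analytic bounds of Theorem 5.

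## References

- E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.
- B. Adcock, S. Brugiapaglia and X. Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709, 2026.
- E. Bierstone and P. Milman. Resolution of singularities in Denjoy–Carleman classes. *Selecta Math.* 10, 2004.
- T. Carleman. *Les fonctions quasi analytiques*. Gauthier-Villars, 1926.
- L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.
- S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
- C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29, 2016.
- P. Gemmell, R. Lipton, R. Rubinfeld, M. Sudan and A. Wigderson. Self-testing/correcting for polynomials and for approximate functions. *STOC*, 1991.
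- C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 2012.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
- A. Kalavasis, I. Zadik and M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
- A. Kharitenko, Z. Shen, R. De Santi, N. He and F. Dörfler. Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357, 2025.
- X. Li, Z. Shen, Y.-P. Hsieh and N. He. When scores learn geometry: rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
- A. Rainer. Effective quasianalytic Remez inequalities on tame sets. arXiv:2606.08183, 2026.
- Z. Shen, Y.-P. Hsieh and N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.
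- J. Vybíral. Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *J. Complexity* 30, 2014.
- R. Zhang, J. Zhang, G. Zardini, S. Amin and A. Ozdaglar. Denoising as projection: constrained optimization with gradient-guided diffusion. arXiv:2608.29507, 2026.

## A Proof of Theorem 1

Constants $C,C_0,C_1$ depend only on $m$ and $A$. Since $\Lambda\ge2$, constant factors can be absorbed into $\Lambda^C$. Put $K=2m_2A^2\Lambda$. By (2) and polarization, the Euclidean bilinear norm of $\pi''$ is at most $K$ on $\mathcal T$. Note that $\mathcal T$ contains the Euclidean $\tau$-neighborhood of $\mathcal M$. We extend $\pi$ to $\mathbb R^d$ by a Borel choice of closest point.

### A.1 The denoiser in mean square

For $p\in\mathcal M$, define
$$\mathcal E(p)^2=\mathbb E\,|\mathsf v(p+\sigma Z)-p-\sigma P_pZ|^2.$$

**Lemma 9.** *We have $\|\pi_\sigma-\pi\|_{L^2(p_\sigma)}\le\Lambda^C\sigma^2$ and $\|\mathcal E\|_{L^2(\mu)}\le\Lambda^C\sigma^2$.*

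*Proof.* Let $Y=X+\sigma Z$ and $R=\pi(Y)-X-P_X(Y-X)$. If $|Y-X|\le\tau$, Taylor's theorem gives $|R|\le K|Y-X|^2$. Otherwise $|R|\le3|Y-X|\le K|Y-X|^2$. Hence $\|R\|_{L^2}\le2dK\sigma^2$.

Fix $y$ and a unit vector $e$. The tangent field $V(x)=P_xe$ satisfies $|V|\le1$ and $|\operatorname{div}_{\mathcal M}V|\le dK$. The divergence theorem, applied to $\rho(x)e^{-|y-x|^2/2\sigma^2}V(x)$, gives
$$\mathbb E[\langle e,P_X(y-X)\rangle\mid Y=y]=-\sigma^2\,\mathbb E[\langle\operatorname{grad}\log\rho,V\rangle+\operatorname{div}_{\mathcal M}V\mid Y=y].$$
For noncompact $\mathcal M$, insert a cutoff $\chi(x/L)$ and let $L\to\infty$. Thus $|\mathbb E[P_X(Y-X)\mid Y]|\le(\Lambda+dK)\sigma^2$. The first claim now follows from
$$\pi_\sigma(Y)-\pi(Y)=-\mathbb E[R+P_X(Y-X)\mid Y].$$
For the second, write $\mathsf v(Y)-X-\sigma P_XZ=(\mathsf v-\pi_\sigma)(Y)+(\pi_\sigma-\pi)(Y)+R$ and use (4). ∎

### A.2 A walk that stays in distribution

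Let $r\le1/(16dK)$, $|w|\le r$ and $\alpha\in(0,1]$. For $p\in\mathcal M$, put $z=p+w$ and define
$$q_0=p,\qquad y_i=q_i+\alpha(z-q_i),\qquad q_{i+1}=\pi(y_i).$$

**Lemma 10.** *We have $|q_i-z|\le r$ and $|q_i-\pi(z)|\le2re^{-\alpha i/2}$. If $p\sim\mu$ and $w$ is fixed, the laws of $q_i$ and of $\pi(p+w)$ are at most $2\mu$.*

*Proof.* Since $q_{i+1}$ is closest to $y_i$,
$$|q_{i+1}-z|\le|q_i-y_i|+|y_i-z|=|q_i-z|.$$
This proves the first bound, and gives $|y_i-q_i|\le\alpha r$ and $|y_i-p|\le2r$.

On points within Euclidean distance $s<\tau$ of $\mathcal M$, the map $\pi$ is $(1-s/\tau)^{-1}$-Lipschitz (Federer, 1959, Theorem 4.8(8)). The point $\pi(z)$ is fixed by the iteration. So each step multiplies $|q_i-\pi(z)|$ by at most $(1-\alpha)/(1-\alpha r/\tau)\le1-\alpha/2$. This proves the second bound.

Let $\xi\in T_p\mathcal M$ be a unit vector, and let $\zeta_i$ be the derivative of $p\mapsto q_i$ in direction $\xi$. Since $\pi'(q_i)\zeta_i=\zeta_i$ and $\pi'(p)\xi=\xi$,
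$$\zeta_{i+1}-\xi=(1-\alpha)(\zeta_i-\xi)+(1-\alpha)(\pi'(y_i)-\pi'(q_i))\zeta_i+\alpha(\pi'(y_i)-\pi'(p))\xi.$$
While $|\zeta_i|\le2$, each of the last two terms has length at most $2\alpha Kr$. By induction, $|\zeta_i-\xi|\le4Kr\le1/(4d)$. Hence $p\mapsto q_i$ has Jacobian at least $3/4$.

Any $p,p'\in\mathcal M$ with $|p-p'|\le4r$ are joined in $\mathcal M$ by the projection of their segment, which has length at most $2|p-p'|$. If $q_i(p)=q_i(p')$, then $|p-p'|\le4r$. Integrating the derivative of $q_i-\mathrm{id}$ along this curve gives $|p-p'|\le|p-p'|/(2d)$. So $q_i$ is injective.

The same construction gives $\rho(p)\le e^{4\Lambda r}\rho(q_i)\le e^{1/8}\rho(q_i)$. By change of variables, the law of $q_i$ is at most $\frac43e^{1/8}\mu\le2\mu$. Letting $i\to\infty$ proves the last claim. ∎

Now let $\sigma\le\varepsilon\le r$, $\alpha=\sigma/r$ and $I=\lceil2\alpha^{-1}\log(1/\varepsilon)\rceil$. With independent standard Gaussians $Z_i$, define
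$$\tilde q_0=p,\qquad\tilde y_i=\tilde q_i+\alpha(z-\tilde q_i),\qquad\tilde q_{i+1}=\tfrac12\big(\mathsf v(\tilde y_i+\sigma Z_i)+\mathsf v(\tilde y_i-\sigma Z_i)\big).$$
The output of this walk is $W(p,w)=\tilde q_I$.

**Lemma 11.** *For each fixed $w$ with $|w|\le r$, and $X\sim\mu$,*
$$\mathbb P\big(|W(X,w)-\pi(X+w)|>2\varepsilon\big)\le\Lambda^{C_0}r\log(1/\varepsilon).\tag{7}$$

*Proof.* Let $t$ be the first index with $|\tilde q_t-q_t|>\sigma$. For $i<t$, we have $|y_i-q_i|\le\sigma$ and $|\tilde y_i-q_i|\le2\sigma$. Put
$$e_i=\tilde q_{i+1}-q_i-P_{q_i}(\tilde y_i-q_i).$$
This is the average of the function $y\mapsto\mathsf v(y)-q_i-P_{q_i}(y-q_i)$ at two points with conditional law $\mathcal N(\tilde y_i,\sigma^2I)$. The likelihood ratio of that law to $\mathcal N(q_i,\sigma^2I)$ has $L^2$ norm at most $e^2$. By Cauchy–Schwarz and Lemmas 9 and 10,
$$\mathbb E[|e_i|\mathbf 1_{i<t}]\le e^2\,\mathbb E\,\mathcal E(q_i)\le\Lambda^C\sigma^2.$$
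Expanding $\pi(y_i)$ at $q_i$ gives
$$|\tilde q_{i+1}-q_{i+1}|\le|\tilde q_i-q_i|+|e_i|+K\sigma^2.$$
So $t\le I$ implies $\sum_{i<\min(t,I)}(|e_i|+K\sigma^2)>\sigma$. By Markov's inequality, this has probability at most $I\Lambda^C\sigma\le\Lambda^{C_0}r\log(1/\varepsilon)$. If $t>I$, Lemma 10 bounds the error by $\sigma+2r\varepsilon\le2\varepsilon$. ∎

### A.3 Self-correction

**Lemma 12.** *There is $C_1$ with the following property. Let $D\ge2$ be an integer, $r=(\Lambda Dm_D)^{-C_1}$ and $\sigma\le r^D$. Then there is a set $\mathcal G$ with $\mu(\mathcal G)\ge0.99$ such that, for all $p\in\mathcal G$ and $|w|\le r^2$, one can compute $\pi(p+w)$ to within $r^{D/2}$ with probability $1-\beta$. This takes $O(\sigma^{-1}\log(1/\beta))$ score evaluations.*

*Proof.* All inequalities below hold once $C_1$ is large enough. Take $\varepsilon=r^D$, and let $U$ be uniform on the Euclidean ball of radius $r/2$. Put
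$$b(p)=\sum_{j=1}^D\mathbb P\big(|W(p,jU/D)-\pi(p+jU/D)|>2\varepsilon\big).$$
By (7), $\mathbb E\,b(X)\le D^2\Lambda^{C_0}r\log(1/r)\le1/800$. Hence $\mathcal G=\{b\le1/8\}$ has measure at least $0.99$.

Fix $p\in\mathcal G$ and $|w|\le r^2$. Translating the uniform law on a ball of radius $s$ by $w$ changes it by at most $d|w|/s$ in total variation. So the laws of $w+jU/D$ and $jU/D$ differ by at most $2dDr\le1/(8D)$. With probability at least $3/4$, all $D$ values $W(p,w+jU/D)$ are therefore $2\varepsilon$-accurate.

Form the combination
$$S=\sum_{j=1}^D(-1)^{j-1}\binom DjW(p,w+jU/D).$$
The $D$-th finite difference of $\phi(t)=\pi(p+w+tU)$ with step $1/D$ has length at most $D^{-D}\sup|\phi^{(D)}|\le\Lambda m_D(Ar)^D$. Hence, with probability at least $3/4$,
$$|S-\pi(p+w)|\le2^{D+1}\varepsilon+\Lambda m_D(Ar)^D\le r^{D/2}/\sqrt d.$$
Return the coordinatewise median of $O(\log(1/\beta))$ independent copies of $S$. Each copy uses $2DI\le1/\sigma$ evaluations. ∎

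### A.4 Extrapolation along a segment

**Lemma 13.** *Let $m$ be quasi-analytic and $\varepsilon\in(0,1/2]$. There are $L$ and $\Theta\ge1$, depending only on $m$ and $\varepsilon$, with the following property. For each $\theta\in(0,1/2]$ there are nodes $t_0,\dots,t_{L-1}\in[0,\theta]$ and weights with $\sum|c_j|\le(\Theta/\theta)^L$ such that*
$$\Big\|\phi(1)-\sum_jc_j\phi(t_j)\Big\|\le\varepsilon$$
*for every smooth curve $\phi$ in a normed space satisfying $\|\phi^{(j)}\|\le j!\,m_j2^{-j}$ on $[0,1]$ for all $j\ge1$. If $m_j\equiv1$, one can take $L=\lceil\log_2(1/\varepsilon)\rceil$ and $\Theta=2e$.*

*Proof.* By duality, it suffices to treat scalar $\phi$.

If $m_j\equiv1$, use Lagrange interpolation at $t_j=j\theta/L$. The remainder is at most $2^{-L}$, and
$$\sum|c_j|\le\frac{(2L/\theta)^{L-1}}{(L-1)!}\le(2e/\theta)^L.$$

In general, subtract $\phi(0)$, and let $\mathcal K$ be the set of functions that obey the bounds and vanish at $0$. It is convex, symmetric and compact in $C^\infty[0,1]$. There is $L$ such that $|\phi(1)|\le\varepsilon/2$ for all $\phi\in\mathcal K$ with $\phi^{(j)}(0)=0$ for $j<L$. Otherwise, compactness would give a nonzero member of $\mathcal K$ that vanishes to infinite order at $0$, contradicting the Denjoy–Carleman theorem.

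Consider the normed space with unit ball $\mathcal K$. On the common kernel of the functionals $\phi^{(j)}(0)$, $j<L$, evaluation at $1$ has norm at most $\varepsilon/2$. Extend it with the same norm by Hahn–Banach. Evaluation minus this extension vanishes on the kernel, so it is a linear combination of those functionals. This gives numbers $b_j$ with
$$\Big|\phi(1)-\sum_{j=1}^{L-1}b_j\phi^{(j)}(0)\Big|\le\varepsilon/2\qquad(\phi\in\mathcal K).$$
Replace $\phi^{(j)}(0)$ by its forward difference quotient with step $h=\theta h_0$. The error is at most $jh\sup|\phi^{(j+1)}|$. For a small enough $h_0=h_0(m,\varepsilon)\le1/L$, the total additional error is at most $\varepsilon/2$. The weights have absolute sum at most $1+\sum|b_j|(2/h)^j\le(\Theta/\theta)^L$ for a suitable $\Theta$. ∎

By (2), the lemma applies to $\pi$ on every segment in $\mathcal T$ of length at most $\tau/2$. It is essential that $L$ does not depend on $\theta$.

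### A.5 Completion of the proof

Put $\varepsilon_J=\delta$. Let $L_i,\Theta_i$ be the constants of Lemma 13 for accuracy $\varepsilon_i/2$, and define
$$\varepsilon_{i-1}=\tfrac12\varepsilon_i(2\Theta_i)^{-L_i}.$$
Choose the least integer $D$ with $D/2\ge3L_0+\log_2(2\Theta_0^{L_0}/\varepsilon_0)$. These numbers depend only on $m,J,\delta$. Take $r$ and $\mathcal G$ from Lemma 12.

We construct procedures $O_i$ that evaluate $\pi$ on $B(x_i,\tau/2)$ to accuracy $\varepsilon_i$. All these balls lie in $\mathcal T$.

For $O_0(x)$, apply Lemma 13 to $\phi(t)=\pi(x_0+t(x-x_0))$ with $\theta=r^3$. The nodes are within Euclidean distance $\Lambda r^3\le r^2$ of $x_0$, so Lemma 12 evaluates $\phi$ there. Since $r\le1/2$, the error is at most
$$\varepsilon_0/2+\Theta_0^{L_0}r^{D/2-3L_0}\le\varepsilon_0.$$

For $O_i(x)$ with $i\ge1$, apply Lemma 13 to $\phi(t)=\pi(x_i+t(x-x_i))$ with $\theta=1/2$. The nodes lie in $B(x_i,\tau/4)\subseteq B(x_{i-1},\tau/2)$, so $O_{i-1}$ evaluates $\phi$ there. The error is at most $\varepsilon_i/2+(2\Theta_i)^{L_i}\varepsilon_{i-1}=\varepsilon_i$.

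Return $O_J(x)$. This invokes Lemma 12 at most $\prod_iL_i$ times, and we run each call with failure probability $\beta/\prod_iL_i$. The only condition on the noise is $\sigma\le(\Lambda Dm_D)^{-C_1D}$. Since $\Lambda\ge2$, it follows from $\sigma\le\Lambda^{-\kappa}$ for a suitable $\kappa(m,A,J,\delta)$.

In the analytic case, the explicit constants give $\varepsilon_{i-1}\ge\varepsilon_i^{13}$. Hence $D\le C\,13^J\log(1/\delta)$. If $\Lambda\ge\log(1/\delta)$, then $\Lambda D\le\Lambda^{C(J+1)}$, which gives the stated exponent. ∎

### A.6 Proof of Corollary 2

Apply Theorem 1 with $J=T$, accuracy $\varepsilon=(2A)^{-T}\min(\delta,\tau/16)$ and $\beta=1/(100T)$. Shorter chains are padded by repeating their last point.

By (2), $\|p_{i+1}-p_i\|\le A\gamma=\tau/8$. Suppose that the errors $e_l=\|x_l-p_l\|$ are at most $\tau/16$ for all $l\le i$. Then $x_0,\dots,x_i$ is a chain, and both arguments in (5) lie in $B(p_i,\tau)$. So $e_{i+1}\le2Ae_i+\varepsilon$ unless the call fails. By induction, $e_i\le(2A)^i\varepsilon$ for all $i\le T$, with probability at least $0.98$.

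The Hessian of $f$ is symmetric, and any induced norm bounds its eigenvalues. Hence $\nabla f$ is $1$-Lipschitz in the Euclidean norm. Put $\Delta_i=p_{i+1}-p_i$. The closest-point property gives $\langle\nabla f(p_i),\Delta_i\rangle\le-|\Delta_i|^2/(2\gamma)$, and shows that $\Delta_i+\gamma\nabla f(p_i)$ is normal at $p_{i+1}$. Therefore
$$f(p_{i+1})\le f(p_i)-\frac{|\Delta_i|^2}{4\gamma},\qquad|\operatorname{grad}f(p_{i+1})|\le\frac{2|\Delta_i|}{\gamma}.$$
Summing gives the gradient bound.

For the last claim, use tracking accuracy $\delta'=\gamma\delta/16$, and return $x_{i+1}$ for the index $i$ that minimizes $|x_{i+1}-x_i|$. Since $f$ varies by at most $2A$ on $\mathcal M$, this index satisfies $|\Delta_i|\le\sqrt{8A\gamma/T}+4\delta'$. For $T\ge128A/(\gamma\delta^2)$, the output is a $\delta$-solution. ∎

## B Proof of Theorem 4

By the Denjoy–Carleman theorem, the class of $m$ contains an even function $\phi$ that vanishes on $[-1/2,1/2]$ and satisfies $\phi(1)>0$ and $|\phi|,|\phi'|\le1$. Set
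$$\mathcal M_\pm=\{(x,\pm\phi(x_1)):x\in\mathbb S^{d-2}\}.$$

**Regularity.** The class of $m$ contains the analytic functions and is closed under differentiation, composition and local inversion (Bierstone and Milman, 2004, §4). For $d=4$, invert the map $(p,\nu)\mapsto p+\nu$ on the normal bundle. By compactness, $\pi$ satisfies (2) on a tube, for some $A$.

Now let $d>4$. The manifolds are invariant under orthogonal maps of the coordinates $2,\dots,d-1$. Any affine line lies in a four-dimensional linear subspace $V$ containing $e_1$ and $e_d$, and $\mathcal M_\pm\cap V$ is a copy of the example for $d=4$.

If a point of $V$ has a nonzero component in the middle coordinates, its closest points have middle component along the same ray, so they lie in $V$. If that component is zero, its set of closest points is invariant under these orthogonal maps. Uniqueness for $d=4$ then forces the middle component of a closest point to vanish. Thus $\pi$ is single-valued on a tube of the same radius, and its restriction to $V$ is the projection for $d=4$. Since (2) only involves derivatives along lines, the same $A$ works for all $d$.

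**Indistinguishability.** Both measures have the same $x$-marginal, whose density relative to the uniform law is at most $\sqrt2$. They coincide on $\{|x_1|\le1/2\}$. The spherical cap bound gives
$$\operatorname{TV}(\mu_+,\mu_-)\le2\sqrt2\,e^{-(d-1)/8}\le e^{-d/9}.$$
The joint laws of $(X,X+\sigma Z)$ satisfy the same bound. So the posteriors $\nu_y^\pm$ obey
$$\mathbb E_{y\sim p_\sigma^-}\operatorname{TV}(\nu_y^+,\nu_y^-)\le2e^{-d/9}.$$
Their means differ by at most $3\operatorname{TV}(\nu_y^+,\nu_y^-)$. By Tweedie's formula, the score error is at most $\sqrt{18}\,e^{-d/18}\sigma^{-2}\le e^{-d/100}$ for large $d$.

**Separation.** Lifting the tangent vector $e_1-x_1x$ to the graph gives
$$|\operatorname{grad}f|^2\ge(1-x_1^2)/2.\tag{8}$$
Choose $\delta_0$ so that $\phi(t)\ge2\delta_0$ whenever $1-2\delta_0^2\le t^2\le1$. Then the last coordinate of any $\delta_0$-solution for $\mathcal M_\pm$ has sign $\pm$.

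Finally, give the algorithm the scores of $\mu_+$ in both instances. The two laws of its output differ by at most $e^{d/100-d/9}=o(1)$ in total variation. ∎

## C Proof of Theorem 5

Consider $F=(\mathsf v-\pi,\ \mathsf v'-\pi')\circ\pi$. Its values are pairs of a vector and an operator, with the maximum of their two norms.

By polarization, the multilinear norms of $\mathsf v^{(j)}$ and $\pi^{(j)}$ are at most $j!(eA)^j$. The Taylor series of $F$ along a unit-speed line is therefore majorized by $2eA(1-eAu)^{-2}$, evaluated at $u=At/(1-At)$. So $F$ is $A'$-analytic for some $A'\ge A$ depending only on $A$. Replace $A$ by $A'$.

For $p\in\mathcal M$, write $F(p)=(a,H)$. On the event $\mathcal B=\{|Z|^2\le6d\}$, Taylor's theorem gives
$$|\mathsf v(p+\sigma Z)-p-\sigma P_pZ-a-\sigma HZ|\le3dK\sigma^2.$$
This event is rotation invariant, with $\mathbb P(\mathcal B)\ge1/2$ and $\mathbb E[ZZ^\top\mathbf 1_{\mathcal B}]\succeq I/2$. Hence
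$$(|a|^2+\sigma^2|H|_{\rm F}^2)^{1/2}\le\sqrt2\,(\mathcal E(p)+3dK\sigma^2).$$
By Lemma 9, $\mathbb E\|F(X)\|\le\Lambda^C\sigma$. Since $F=F\circ\pi$, Lemma 10 gives, for $|w|\le r$,
$$\mathbb P(\|F(X+w)\|>2\varepsilon)\le\Lambda^C\sigma/\varepsilon.$$

Thus, if $\sigma\le\Lambda^{-C}r\varepsilon$, the procedure $W\equiv0$ satisfies (7) with $F$ in place of $\pi$. Appendices A.3 and A.5 use only (7) and (2), so they apply to $F$ in its own norm. No median is needed, because every output is zero. Consequently, for any fixed $J$ and $\varepsilon'$ and a large enough $\kappa$, we have $\|F\|\le\varepsilon'$ along every chain of length $J$ that starts in a set of measure at least $0.99$.

The gradient flow has speed at most $A$. So each $p(t)$ with $t\le T$ is reached by a chain of length $\lceil4A^2T\rceil$. At $p(t)$, the vector field in (6) then differs from $\dot p(t)$ by at most $(1+A+\eta)\varepsilon'$.

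For $\varepsilon'\le\tau/2$, the map $\mathsf v$ sends $B(p(t),\tau^2/2)$ into $\mathcal T$. On that ball the field is Lipschitz, with a constant depending only on $A$ and $\eta$. Grönwall's inequality completes the proof once $\varepsilon'=\varepsilon'(A,\eta,T,\delta)$ is small enough. ∎

## D A criterion for analyticity

**Lemma 14.** *Equip $\mathbb C^d$ with a norm extending $\|\cdot\|$, and $\mathbb C^q$ with any norm. Let $\mathcal M$ be the zero set of $g:\mathbb R^d\to\mathbb R^q$. Suppose that $g$ extends holomorphically to the open complex $1$-neighborhood $\Omega$ of the convex hull of $\mathcal M$. Suppose also that the operator norms of*
$$g'(x),\quad g'(x)^\top\quad(x\in\Omega),\qquad(g'(p)g'(p)^\top)^{-1}\quad(p\in\mathcal M)$$
*are at most $K_0$. Then $\mathcal M$ is $A$-analytic, with $A$ depending only on $K_0$.*

*Proof.* Constants here depend only on $K_0$. Fix $p\in\mathcal M$, and put $\Gamma=g'(p)$ and
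$$H(u,\lambda)=(u+g'(u)^\top\lambda,\ g(u)).$$
The equation $H'(p,0)(\xi,\lambda)=(a,b)$ is solved by $\lambda=(\Gamma\Gamma^\top)^{-1}(\Gamma a-b)$ and $\xi=a-\Gamma^\top\lambda$. So $H'(p,0)^{-1}$ is bounded. Cauchy's estimate bounds $H''$ on the ball of radius $1/2$ about $(p,0)$.

By the contraction proof of the inverse function theorem, there is $r_1\in(0,1]$ such that $H(u,\lambda)=(x,0)$ has a holomorphic solution for complex $x$ with $\|x-p\|<r_1$. This solution is real for real $x$. After decreasing $r_1$, it satisfies $\|u-p\|\le1$ and $K_0\|\lambda\|\le1/2$.

For real $x$, the point $u\in\mathcal M$ is critical for $y\mapsto\frac12|y-x|^2+\lambda^\top g(y)$. On the convex hull of $\mathcal M$, Cauchy's estimate for $g'(y)^\top\lambda$ bounds the operator norm of $\nabla^2(\lambda^\top g)$ by $1/2$. Its eigenvalues obey the same bound, so the function is strictly convex there. Hence $u$ is the unique closest point to $x$.

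Cauchy's estimate for $u-p$ now gives (2) on $B(p,r_1/2)$, with $A=2/r_1$. ∎

**Proof of Proposition 8.** For (i), take $g(X)=X^\top X-I$, with values in the symmetric matrices and the operator norm on both spaces. Then $g'(X)^\top S=2XS$, and $g'g'^\top=4I$ on $\mathrm O(n)$. Lemma 14 applies with $K_0=4$.

For (ii), take $g_t=x_{t+1}-\boldsymbol f(x_t,u_t)$ and maximum norms. The matrix $g'$ is banded with bounded entries, so $g'$ and $g'^\top$ are bounded.

A residual at a single time $t$ is produced by perturbing $x_{t+1}$ and then steering the linearized state to zero, stopping early if the horizon ends. This defines a banded right inverse of $g'$ with bounded entries. Hence $Q=g'g'^\top$ satisfies $cI\preceq Q\preceq CI$ on $\mathcal M_{\rm IO}$, uniformly in $N_h$.

As $Q$ is block tridiagonal, the series $Q^{-1}=C^{-1}\sum_j(I-Q/C)^j$ shows that the blocks of $Q^{-1}$ decay exponentially away from the diagonal (Demko et al., 1984). So $Q^{-1}$ is bounded in the maximum norm, and Lemma 14 applies.

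Finally, $\det\partial_xg=1$, so the volume element in input coordinates is $\sqrt{\det Q}$. Thus $\log\rho$ is the sum of the input log-densities minus $\frac12\log\det Q$. The derivative of $\log\det Q$ in a unit direction $\xi$ is $\operatorname{tr}(Q^{-1}Q'[\xi])=O(N_h)$. ∎

## E Proof of Theorem 6

### E.1 The upper bound

In this subsection, all manifolds are supports of members of $\mathcal P(A,J,\Lambda)$. Constants depend on $A$ and $J$. Put $q=13^{J+1}$.

**Lemma 15.** *Let $\varepsilon\le\tau/4$, and let $b$ be within $\tau/4$ of both $\mathcal M$ and $\tilde{\mathcal M}$. If $\|\pi-\tilde\pi\|\le\varepsilon^q$ on $B(b,\tau/2)$, then $\|\pi-\tilde\pi\|\le\varepsilon$ on $B(p,\tau/2)$ for every $p\in\mathcal M\cup\tilde{\mathcal M}$.*

*Proof.* By symmetry, take $p\in\mathcal M$. Choose a chain $b=p_0,p_1,\dots,p_{J+1}=p$ with $p_i\in\mathcal M$ for $i\ge1$.

Suppose that the difference is at most $t^{13}$ on $B(p_{i-1},\tau/2)$, where $t\le\tau/4$. Then $\|p_i-\tilde\pi(p_i)\|\le\tau/4$, so $B(p_i,\tau/2)$ lies in both tubes. Apply Lemma 13 to both projections on segments starting at $p_i$, with $\theta=1/2$ and accuracy $t/4$. Since $t\le1/8$, the weights have absolute sum at most $t^{-7}$. The difference on $B(p_i,\tau/2)$ is thus at most $t/2+t^6\le t$. Repeating this step $J+1$ times proves the lemma. ∎

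**Lemma 16.** *For $\sigma\le\tau/2$, denoising score matching over a suitable finite class, with $\Lambda^{C\log(1/\sigma)}$ samples, returns a score with $L^2(p_\sigma)$ error at most $\Lambda^C$, with probability at least $0.99$. The constant $C$ does not depend on $\sigma$.*

*Proof.* Put $\varepsilon=\sigma^{2q}/3$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. Assign to each manifold a record with two parts:

- a point $b\in\frac{\tau}{4d}\mathbb Z^d$ within $\tau/4$ of the manifold;
- the entries of the tensors $\pi^{(j)}(b)/j!$ for $j<L$, rounded to multiples of $\varepsilon/(L(d\Lambda)^L)$.

There are at most $\Lambda^{Cd}$ choices of $b$. There are at most $Ld^L$ entries, each bounded by $\Lambda(eA)^L$. So the logarithm of the number of records is at most $\Lambda^{CL}$. Choose one manifold for each record that occurs, and let $\mathcal V$ be the set of their projections.

Suppose that two manifolds have the same record. On $B(b,\tau/2)$, their Taylor polynomials differ by at most $\varepsilon$, and each remainder is at most $2^{-L}\le\varepsilon$. By Lemma 15, some $\tilde\pi\in\mathcal V$ is therefore within $\sigma^2$ of $\pi$ on the $\tau/2$-neighborhood of $\mathcal M$.

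Outside this neighborhood, $|\tilde\pi-\pi|\le2A\Lambda$. Moreover, $\mathbb P(\sigma|Z|>\tau/2)\le3d^2(2A\sigma)^4$. With Lemma 9, this gives $\|\tilde\pi-\pi_\sigma\|_{L^2(p_\sigma)}\le\Lambda^C\sigma^2$.

Minimize the empirical mean of $|\mathsf v(X+\sigma Z)-X|^2$ over $\mathsf v\in\mathcal V$. This loss is at most $(2A\Lambda)^2$. Its expectation is $\|\mathsf v-\pi_\sigma\|_{L^2(p_\sigma)}^2$ plus a constant. By Hoeffding's inequality, $\Lambda^C\sigma^{-8}\log(200|\mathcal V|)$ samples make all empirical risks $\sigma^4$-accurate with probability $0.99$. The minimizer then has denoiser error at most $\Lambda^C\sigma^2$, as required. ∎

**Proof of Theorem 6(i).** Put $\varepsilon=c\delta^2$, with $c$ small, and $\varepsilon'=\varepsilon^q/(2+2A)$. Lemma 16 provides (4) with $\Lambda^C$ in place of $\Lambda$. Choose $\sigma=\Lambda^{-C'\log(1/\delta)}$, with $C'$ large enough for Theorem 1 to apply with chain length $0$ and accuracy $\varepsilon'$. The number of samples is
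$$\Lambda^{C\log(1/\sigma)}=\exp\big(O(\log^2\Lambda\,\log(1/\delta))\big).$$

Draw one more sample $X$. Use Theorem 1 to evaluate $\pi$ on a finite $\varepsilon'$-net of $B(X,\tau/2)$, with total failure probability $0.01$. This needs no further samples. Let $\hat{\mathcal M}$ be any manifold in the class that passes within $\tau/4$ of $X$ and whose projection $\hat\pi$ matches these values to within $\varepsilon'$.

With probability at least $0.97$, the true manifold qualifies. Both projections are $A$-Lipschitz on the ball, so they differ there by at most $(2+2A)\varepsilon'=\varepsilon^q$. Lemma 15 then bounds the Hausdorff distance by $\varepsilon$.

Let $\hat x$ minimize $f$ on $\hat{\mathcal M}$, and put $p=\pi(\hat x)$. Then $\|p-\hat x\|\le\varepsilon$ and $\hat\pi'(\hat x)\nabla f(\hat x)=0$. A difference quotient with step $\sqrt\varepsilon$ gives $\|\pi'(\hat x)-\hat\pi'(\hat x)\|\le C\sqrt\varepsilon$. Therefore $\|\operatorname{grad}f(p)\|\le C\sqrt\varepsilon\le\delta$. ∎

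### E.2 The lower bound

Let $n=\lfloor(d-1)/9\rfloor$. We work in $\mathbb R^{9n+1}$ and set any remaining coordinates to zero. Let $D$ be the largest even integer with $3^{-D}\ge16\delta$, and put
$$b=\tfrac12\,3^{-D},\qquad R=\lfloor D\log n/16\rfloor,\qquad a=\frac{5^{-R-1}}{2n}.$$
For small $\delta_0$ and large $d$, we have $D\asymp\log(1/\delta)$, $16\le D\le d^{1/3}$ and $2D\le R\le\sqrt n$. Also $5^R\le n^{0.11D}$. These bounds give
$$bn^{-D/4}\le a/4,\qquad an\le b/4.\tag{9}$$

**Step 1: a random polynomial.** Let $G\in\mathbb R^{8n}\otimes(\mathbb R^n)^{\otimes R}$ have independent standard Gaussian entries, and put $h(x)=G[\,\cdot\,,x,\dots,x]\in\mathbb R^{8n}$. Then
$$\mathbb E[h(x)h(x')^\top]=\langle x,x'\rangle^RI.$$
Call $G$ *good* if its multilinear norm is at most $n$ and $|h|\ge1$ on $\mathbb S^{n-1}$. We show that this has probability $1-o(1)$.

Take a $1/(2R+2)$-net in each of the $R+1$ unit spheres. The norm of $G$ is at most twice the maximum of $|G|$ on their product, which has at most $(4R+5)^{(R+8)n}=e^{o(n^2)}$ points. Each value exceeds $n/2$ with probability at most $2e^{-n^2/8}$. This gives the norm bound, under which $h$ is $Rn$-Lipschitz on the sphere.

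Next, an $n^{-2}$-net of $\mathbb S^{n-1}$ needs at most $(3n^2)^n$ points. At each of them, the chi-square bound gives $\mathbb P(|h|\le2)\le(e/(2n))^{4n}$. A union bound and the Lipschitz estimate give $|h|\ge1$ everywhere on the sphere.

**Step 2: the manifolds.** For good $G$, let $\mathcal M_{\pm,G}$ be the graph over $\mathbb S^{n-1}\times\mathbb S^{8n-1}$ of
$$y_\pm(x,z)=\pm bx_1^D+a\langle z,h(x)\rangle.$$
For complex $x,z$ with $|x|,|z|\le3$, splitting into real and imaginary parts gives $|y_\pm|\le b3^D+an5^{R+1}=1$. By Cauchy's estimate, $|\nabla y_\pm|\le1$ when $|x|,|z|\le2$, and the Hessian is bounded on the real spheres.

Apply Lemma 14 to
$$g=\big(\tfrac12(|x|^2-1),\ \tfrac12(|z|^2-1),\ y-y_\pm(x,z)\big).$$
On the graph, $|g'^\top\lambda|\ge\max(|\lambda_3|,\,|(\lambda_1,\lambda_2)|-|\lambda_3|)\ge|\lambda|/3$. So the manifolds are $A$-analytic for an absolute constant $A$. They lie in $B(0,2)$ and have geodesic diameter at most $2\pi$, which gives an absolute constant $J$.

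Inequality (8) holds on these graphs too. At a point with $|\operatorname{grad}f|\le\delta$, it gives $x_1^D\ge1-D\delta^2\ge1/2$. By (9),
$$\pm y\ge b/2-an\ge2\delta.$$
Thus the last coordinate of any $\delta$-solution reveals the sign.

**Step 3: the distributions.** Draw $x$ uniformly from $\mathbb S^{n-1}$. Put
$$t=\frac{\langle z,h(x)\rangle}{|h(x)|},\qquad\tilde y=\pm b\min(|x_1|,n^{-1/4})^D+a\langle z,h(x)\rangle.$$
Given $x$, draw $z\in\mathbb S^{8n-1}$ with density proportional to
$$e^{-n|\tilde y|/a}\,\max(1-t^2,\,3/4)^{-(8n-3)/2}.\tag{10}$$
The sample is $(x,z,y_\pm(x,z))$.

By (9) and goodness, the logarithm of (10) is $O(n^{5/2})$-Lipschitz in $(x,z)$. The logarithm of its normalizing constant is then $O(n^{5/2})$-Lipschitz in $x$. The volume factor of the graph has an $O(1)$-Lipschitz logarithm. So these distributions belong to $\mathcal P(A,J,d^3)$ for large $d$.

Suppose that $|x_1|\le n^{-1/4}$ and $|h(x)|\ge1$. Then $y=\tilde y$ is an affine function of $t$, and by (9), $|y|\le a/4$ implies $|t|\le1/2$. For uniform $z$, the variable $t$ has density proportional to $(1-t^2)^{(8n-3)/2}$.

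Hence the conditional density of $y$ is proportional to $e^{-n|y|/a}\chi(y)$, where $0\le\chi\le1$ and $\chi=1$ on $[-a/4,a/4]$. It is therefore within $e^{-n/4}$ in total variation of the centered Laplace law with scale $a/n$. This law depends neither on the sign nor on $G$.

**Step 4: the samples hide the sign.** Draw $G$ conditioned on being good, and then draw $N\le n^{R/8}$ samples. Write $x^1,\dots,x^N$ for their first components, which are independent of $G$. Since $\log N=o(\sqrt n)$, the cap bound shows that, with probability $1-o(1)$,
$$|x_1^i|\le n^{-1/4}\quad\text{and}\quad|\langle x^i,x^j\rangle|\le n^{-1/4}\quad(i\ne j).$$
Fix such points.

The rest of sample $i$ is generated from $x^i$ and $h_i=h(x^i)$ alone, by a rule that is defined whenever $h_i\ne0$. Removing the conditioning on $G$ changes the law of $(h_1,\dots,h_N)$ by $o(1)$ in total variation. This law is then Gaussian with covariance $\Gamma\otimes I_{8n}$, where
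$$|\Gamma-I|_{\rm F}^2\le N^2n^{-R/2}\le n^{-R/4}.$$
Its relative entropy from the standard Gaussian is at most $4n|\Gamma-I|_{\rm F}^2=o(1)$. By Pinsker's inequality, we may therefore replace the $h_i$ by independent standard Gaussian vectors, at a further cost of $o(1)$.

After this replacement the samples are independent. Rotating $z_i$ and $h_i$ together preserves their joint law and leaves $y_i$ unchanged. So $z_i$ is uniform and independent of $y_i$. Also, $|h_i|\ge1$ except with probability $e^{-\Omega(n)}$. By Step 3, the law of $y_i$ is within $e^{-\Omega(n)}$ of the Laplace law.

For both signs, the law of all $N$ samples is thus within $o(1)$ of the same product law. No estimator can recover the sign with probability $2/3$ in both cases. By Step 2, none can find a $\delta$-solution with that probability throughout the class. Finally,
$$n^{R/8}\ge\exp\big(c\log^2d\,\log(1/\delta)\big),$$
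which proves (ii). ∎
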